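# Halfspace Learning, Nearly Linear Time, and Nonmalicious Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a new algorithm for learning halfspaces in Baum's nonmalicious distribution model. In $n$ dimensions, it outputs a halfspace whose error is at most $\epsilon$ with probability $1-\epsilon$, in

$$O\left(\frac{n^2}{\epsilon}\log^{5/2}\frac1\epsilon\right)$$

expected time. Up to the logarithmic factor, this is the time needed to read the examples that every learner requires. Long's bound for this problem has an additive term $n^{3.38}\log(n/\epsilon)$, which later linear programming algorithms reduce but do not remove. Our running time remains nearly linear in the size of the sample when the examples are sparse. A second algorithm runs in $\tilde O(n^2/\epsilon)$ time on every execution, with only polylogarithmic dependence on the inverse of the failure probability.

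**Keywords:** Computational learning theory, halfspaces, randomized algorithms.

## 1 Introduction

A halfspace in $\mathbb R^n$ can be learned to accuracy $\epsilon$ from about $n/\epsilon$ examples [3], which contain about $n^2/\epsilon$ numbers. In this paper we show that, in the *nonmalicious distribution (NMD) model* of Baum [2], learning takes hardly longer than reading these numbers.

In this model an adversary fixes a distribution $D$ on $\mathbb R^n$. Independently, a target halfspace through the origin is drawn with a uniformly random normal vector. The learner sees points drawn from $D$ and labeled by the target. With probability $1-\epsilon$, it must produce a hypothesis whose error under $D$ is at most $\epsilon$. We use the formulation of Long [14], in which running time is averaged over the target.

Baum's analysis of the perceptron algorithm gives $O(n^2/\epsilon^5)$ time. Using Vaidya's linear programming algorithm [19], Long [14, Theorem 6] obtained a learner that outputs a halfspace in

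$$O\left(\frac{n^2}{\epsilon}\log^2\frac n\epsilon+n^{3.38}\log\frac n\epsilon\right)\tag{1}$$

time. We prove a bound of

$$O\left(\frac{n^2}{\epsilon}\log^{5/2}\frac1\epsilon\right),$$

again for a learner that outputs a halfspace (Theorem 7). If each example has at most $s$ nonzero coordinates, the time is $\tilde O(ns/\epsilon)$, where $\tilde O$ hides polylogarithmic factors.

Even when $D$ is uniform, $\Omega(n/\epsilon)$ examples are necessary [15], and by rotational symmetry this remains true for a random target. So our bound is optimal, up to a power of $\log(1/\epsilon)$, among learners that read their examples in full.

We know of no published improvement of (1) stated for this model. However, optimization algorithms have improved a great deal since 1994, so we also compare with what they offer on a sample of size $m=\tilde O(n/\epsilon)$.

- The cutting plane method of Jiang, Lee, Song and Wong [10] lowers the additive term in (1) to $\tilde O(n^3)$. The interior point method of van den Brand et al. [4] lowers it to $\tilde O(n^{2.5})$.
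- If a vote of halfspaces is acceptable, boosting [9] reduces the problem to linear programs with $O(n)$ constraints. These can be solved in matrix multiplication time [5, 18]. The additive term is then $n^{\omega+o(1)}$, and the best bound on $\omega$ is $9/4$ [17].
- First-order methods depend on the margin $\gamma$, which in general is no more than about $\epsilon/\sqrt n$ even after an $\epsilon$ fraction of the sample is set aside. Granting that margin on the whole sample, accelerated coordinate methods [1, 20] take $\tilde O(mn+n\sqrt m/\gamma)=\tilde O(n^2/\epsilon^{3/2})$ time. The method of Karmarkar, O'Carroll and Sidford [11] takes $\tilde O(n^{7/3}/\epsilon^{5/3})$.
- There are now strongly polynomial algorithms for learning halfspaces [7] and for linear programming (see [13]). They do not need a random target, but their exponents are much larger.

For example, when $\epsilon=n^{-1/6}$, none of these bounds is below $n^{9/4}$, while ours is $\tilde O(n^{13/6})$. For dense examples and $\epsilon\le n^{-1/2}$, the bound from [4] is already $\tilde O(n^2/\epsilon)$, and we claim no gain there. For $\epsilon\le n^{-1.38}$, (1) is smaller than our bound by a factor of $\sqrt{\log(1/\epsilon)}$. The linear programming methods need fast matrix multiplication to get below $n^3$. Our algorithm uses only inner products and vector updates.

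Long [14, footnote 1] observed that the usual way of raising the confidence of a learner does not carry over to this model, because repeating the algorithm does not redraw the target. Theorem 7 deals with this by spending more time on rare, difficult targets. Theorem 10 shows that this is unnecessary if one accepts more logarithmic factors. It achieves any failure probability $\delta$ in time $(n^2/\epsilon)\,\mathrm{polylog}(n/(\epsilon\delta))$ on every execution.

Like Long, we fit all but an $\epsilon/2$ fraction of a sample and then apply a theorem from [3]. Like Baum, we use the fact that a random hyperplane is unlikely to pass close to a given point. The new ingredient is a fitting procedure whose cost is governed by the *sum of the inverse margins* of the examples. If a unit vector separates $m$ unit-length examples with margins $\gamma_1,\dots,\gamma_m$, the procedure fits all but $O(k)$ of them using

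$$O\left(\Big(m+\frac1{\sqrt k}\sum_i\frac1{\gamma_i}\Big)\log\frac{4m}k\right)$$

vector operations. For a random target the sum, suitably truncated, has expectation $\tilde O(m\sqrt n)$, and we can afford $k\ge n$.

The procedure moves its hypothesis with momentum, and each example repels the hypothesis. An example is inspected with probability inversely proportional to the slack it had at its last inspection. Distant examples are therefore cheap, but one of them may approach the boundary unnoticed. We abandon such examples, and a potential function shows that few are abandoned.

Several components have precedents. Reciprocal slacks are the loss in distance-weighted discrimination [16]. Storing old gradients and correcting one at a time comes from SAGA [6] and stochastic primal-dual methods [20]. Accelerated methods with fixed nonuniform sampling probabilities appear in [1, 12], and we store our iterates implicitly as in [12]. Theorem 10 uses rank-one rescalings and a volume argument, in the manner of Dunagan and Vempala [8].

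## 2 Preliminaries

We work in the unit cost real RAM model, with square roots and uniform random numbers from $[0,1]$. Norms are Euclidean. For real $r$, let $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. Throughout, $n\ge2$ and $0<\epsilon,\delta\le1/2$.

For $w\in\mathbb R^n$, let $H_w=\{x:w\cdot x\ge0\}$. Let $\mathrm{HALF}_n$ be the set of these halfspaces, and let $\mathrm{HALF}=\cup_n\mathrm{HALF}_n$. Let $\mathcal P_n$ be the distribution of $H_w$ for $w$ uniform on the unit sphere. A standard Gaussian $w$ gives the same distribution. Halfspaces with a threshold are handled by adding a constant coordinate, as in [14].

Following [14], an algorithm *learns* HALF *in the NMD model in time* $T(n,\epsilon)$ if it takes $m\le T(n,\epsilon)$ labeled examples and the following hold.

- For all $x_1,\dots,x_m$, its expected running time is at most $T(n,\epsilon)$. The expectation is over its own random choices and the target $H\sim\mathcal P_n$ that labels these points. Its hypothesis can be evaluated within the same bound.
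- For every $D$, if $H\sim\mathcal P_n$ and $(x_1,\dots,x_m)\sim D^m$ are independent, then its output $\hat H$ satisfies $D(\hat H\Delta H)\le\epsilon$ with probability at least $1-\epsilon$.

Every member of $\mathrm{HALF}_n$ classifies the zero vector correctly. Our algorithms replace each zero example by a copy of a nonzero one, which cannot decrease the number of sample errors of any hypothesis. (If all examples are zero, any halfspace fits them.) They then scale each $x_i$ to unit length.

The *signed example* $b_i$ is $x_i$ if $x_i\in H$, and $-x_i$ otherwise. If $H=H_w$, then $b_i\cdot w=|x_i\cdot w|$. If $b_i\cdot u>0$, then $H_u$ classifies $x_i$ correctly.

## 3 The analysis

We begin with two standard facts. The first is a special case of a theorem of Blumer, Ehrenfeucht, Haussler and Warmuth.

**Lemma 1 ([3])** *There is a constant $c_0$ with the following property. Fix $D$ and $H\in\mathrm{HALF}_n$, and draw*

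$$m\ge\frac{c_0}\epsilon\left(n\ln\frac1\epsilon+\ln\frac1\delta\right)$$

*independent examples. With probability at least $1-\delta$, every $\hat H\in\mathrm{HALF}_n$ that misclassifies at most $\epsilon m/2$ of them satisfies $D(\hat H\Delta H)\le\epsilon$.*

**Lemma 2** *Let $y>0$. If $w$ is uniform on the unit sphere and $\|x\|=1$, then $\Pr(|w\cdot x|\le y)\le y\sqrt n$. If $g$ is a real Gaussian with variance 1 and any mean, then $\Pr(|g|\le y)\le y$.*

**Proof:** For $n=2$ and $y\le1$, the first probability is $(2/\pi)\arcsin y\le y$. For $n\ge3$, the density of $w\cdot x$ is at most $\Gamma(n/2)/(\sqrt\pi\,\Gamma((n-1)/2))\le\sqrt{n/(2\pi)}$. The density of $g$ is at most $1/\sqrt{2\pi}$. □

We now describe the fitting procedure. Let $c=1/72$. For $\phi>0$ and $r\in\mathbb R$, define

$$\psi(r)=\frac78+\frac18(1-4r)_+^2,\qquad \Psi(\phi,r)=\phi\,\psi(r)+r_-^2,\qquad F(\phi,r)=\phi\,(1-4r)_++2r_-.$$

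As a function of $r$, $\Psi$ is convex and has derivative $-F$. We have $\psi(r)=1-r+2r^2$ for $r\le1/4$, and $\psi(r)=7/8$ for $r\ge1/4$. Since $1/(1+r)=1-r+r^2/(1+r)$, it follows that

$$\frac1{1+r}\le\psi(r)\quad\text{for }r\ge-\frac12,\qquad\qquad \frac78\le\psi(r)\le2+3r_-^2\quad\text{for all }r.\tag{2}$$

Procedure FIT is given in Figure 1. The vector $u$ is its hypothesis and $z$ is its velocity. The *slack* of example $i$ is $1+a_i\cdot u$, and $\sigma_i$ is the slack recorded at its last inspection. At every moment we write

$$\phi_i=\frac\lambda{\sigma_i},\qquad r_i=\frac{1+a_i\cdot u}{\sigma_i}-1.$$

Thus $r_i$ is the relative change in the slack since it was recorded.

---

**Input:** unit vectors $a_1,\dots,a_m$, a real $k\in(0,m]$, and an integer $N\ge6k$.

$u:=0$; $z:=0$; $I:=\{1,\dots,m\}$; $\sigma_i:=1$ for all $i$; $\lambda:=k/m$; $\eta:=k/N$;

repeat the following *step* $N$ times:

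1. $Z:=\eta+\sum_{i\in I}\phi_i$; $p_0:=\eta/Z$; $p_i:=\phi_i/Z$ for $i\in I$;
2. $z:=z+\sum_{i\in I}p_i\phi_ia_i$;
3. $u:=u+(c\lambda/Z)\,z$;
4. draw $j\in I\cup\{0\}$ with probability $p_j$, and if $j\ne0$:
   - $z:=z+(F(\phi_j,r_j)-\phi_j)\,a_j$;
   - if $r_j<-1/2$, remove $j$ from $I$, and otherwise set $\sigma_j:=1+a_j\cdot u$;
5. $\lambda:=(1+p_0)\lambda$; remove from $I$ every $i$ with $\sigma_i<\lambda$;
6. if $\lambda\ge2$, return $u$;

if no step has returned, give up.

**Figure 1:** Procedure FIT

---

Because of line 5, at the start of every step

$$0<\phi_i\le1\quad\text{and}\quad \eta p_i=p_0\phi_i\qquad\text{for all }i\in I.\tag{3}$$

An *error* of $u$ is an index $i\le m$ with $a_i\cdot u\le0$. We say that FIT *succeeds* if it returns a vector with at most $400k$ errors.

**Lemma 3** *If each $a_i$ is given as a list of at most $s$ nonzero coordinates, then FIT can be run, and its success tested, in $O((N+m)(s+\log m)+n)$ time.*

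**Proof:** Keep the indices at the leaves of a balanced binary tree. Each node stores the sum of $1/\sigma_i$ and the minimum of $\sigma_i$ over the members of $I$ below it. Then computing $Z$, drawing $j$, changing $\sigma_j$, and finding and removing an index each take $O(\log m)$ time. The $p_i$ are not stored.

Maintain $G=\sum_{i\in I}a_i/\sigma_i^2$, together with vectors $z',u'$ and scalars $\alpha,\beta,\zeta$ such that

$$z=z'+\alpha G,\qquad u=u'+\beta z'+\zeta G.$$

Line 2 adds $\lambda^2/Z$ to $\alpha$. Line 3 adds $h=c\lambda/Z$ to $\beta$ and $h\alpha$ to $\zeta$. To add $\kappa a_j$ to $z$, add it to $z'$ and subtract $\beta\kappa a_j$ from $u'$. When $G$ changes by $\kappa a_j$, subtract $\alpha\kappa a_j$ from $z'$ and add $(\alpha\beta-\zeta)\kappa a_j$ to $u'$. These updates, and the evaluation of $a_j\cdot u$, take $O(s)$ time each.

There are at most $m$ removals. Initialization, output and counting errors take $O(ms+n)$ time. □

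The next inequality describes the effect of one inspection. Let $\Psi^*(\phi,r)=\phi/(1+r)$ if $r\ge-1/2$, and $\Psi^*(\phi,r)=1/16$ otherwise.

**Lemma 4** *Let $0<\phi\le1$, $r\in\mathbb R$ and $\gamma\ge0$. With $\Psi^*$, $\Psi$ and $F$ evaluated at $(\phi,r)$,*

$$\Psi^*-\Psi+\frac c2(F-\phi)^2-cF\gamma\;\le\;-\frac{r_-^2}2-\frac{\phi\min(\gamma,1)}{144}.$$

**Proof:** First let $r<0$. Then $0\le F-\phi=(4\phi+2)|r|\le6|r|$, so $\frac c2(F-\phi)^2\le r^2/4$. Also $\Psi^*\le\phi\psi(r)+r^2/4$. This follows from (2) if $r\ge-1/2$, and from $1/16\le r^2/4$ otherwise. Hence the left side is at most $-r^2/2-c\phi\gamma$.

Next let $0\le r\le1/4$. Then $F=\phi(1-4r)$, so $\frac c2(F-\phi)^2\le\phi r^2/9$. Also

$$\Psi^*-\Psi=\phi r^2\left(\frac1{1+r}-2\right)\le-\phi r^2.$$

The left side is therefore at most $-\frac89\phi r^2-c\phi(1-4r)\gamma$, and both terms are nonpositive. If $r\le1/8$, the second is at most $-\phi\gamma/144$. If $r\ge1/8$, the first is at most $-\phi/72$.

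Finally let $r>1/4$. Then $F=0$, and the left side is at most $\phi(\frac45-\frac78+\frac1{144})<-\phi/144$. □

Call $w$ *admissible* for an input to FIT if $\|w\|^2\le k$ and $a_i\cdot w\ge0$ for all $i$. For such a $w$, write $\gamma_i=a_i\cdot w$ and $\bar\gamma_i=\min(\gamma_i,1)$. Let

$$L=\log_2(4m/k).$$

Sums over $t$ range over the steps that are executed, with $I$, $p_i$ and $\phi_i$ taken at line 1 of step $t$.

**Lemma 5** *FIT has the following properties.*

*(a) On every execution, $\sum_tp_0\le L$.*

*(b) For every admissible $w$, $\mathbf E\sum_t\sum_{i\in I}p_i\phi_i\bar\gamma_i\le433k$.*

*(c) The probability that FIT returns a vector with more than $400k$ errors is at most $0.12$.*

**Proof:** The value of $\lambda$ starts at $k/m$ and never reaches 4. Since $p_0\le\log_2(1+p_0)$ for $0\le p_0\le1$, part (a) follows.

Fix an admissible $w$, and consider the nonnegative potential

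$$\Phi=\frac c2\|z-w\|^2+\sum_{i\in I}\Psi(\phi_i,r_i)+\frac{m-|I|}{16}.$$

Initially $\Phi=\|w\|^2/144+k$.

Condition on the state at the start of a step. Let $\phi_i$ have its value at line 1, let $v_i$ be the value of $a_i\cdot z$ after line 2, and let $r_i$ have its value after line 3. All of these are determined by the state. Write $\Psi_i$, $\Psi_i^*$ and $F_i$ for the values at $(\phi_i,r_i)$. We bound the change in $\Phi$ line by line.

Line 2 adds $g=\sum_ip_i\phi_ia_i$ to $z$. Since

$$\tfrac12\|z+g-w\|^2-\tfrac12\|z-w\|^2\le g\cdot(z+g-w),$$

the change is at most

$$c\sum_{i\in I}p_i\phi_i(v_i-\gamma_i).\tag{4}$$

Line 3 increases the second argument of the $i$th term $\Psi$ by $c\lambda v_i/(Z\sigma_i)=cp_iv_i$. The change in a convex function is at most the displacement times the derivative at the new point. So the change is at most

$$-c\sum_{i\in I}p_iF_iv_i.\tag{5}$$

If line 4 draws $i\ne0$, it adds $(F_i-\phi_i)a_i$ to $z$, and the contribution of $i$ to $\Phi$ changes from $\Psi_i$ to $\Psi_i^*$. Indeed, a removed index contributes $1/16$, and a retained one contributes $\Psi(\phi_i/(1+r_i),0)=\phi_i/(1+r_i)$. The expected change is

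$$\sum_{i\in I}p_i\left(c(F_i-\phi_i)(v_i-\gamma_i)+\frac c2(F_i-\phi_i)^2+\Psi_i^*-\Psi_i\right).\tag{6}$$

When (4), (5) and (6) are added, the terms containing $v_i$ cancel. By (3) and Lemma 4, what remains is

$$\sum_{i\in I}p_i\left(\Psi_i^*-\Psi_i+\frac c2(F_i-\phi_i)^2-cF_i\gamma_i\right)\le-\sum_{i\in I}p_i\left(\frac{(r_i)_-^2}2+\frac{\phi_i\bar\gamma_i}{144}\right).\tag{7}$$

By the first part of (2), line 4 does not increase $\sum_{i\in I}\phi_i\psi(r_i)$. So multiplying $\lambda$ by $1+p_0$ in line 5 increases $\Phi$ by at most

$$p_0\sum_{i\in I}\phi_i\psi(r_i)=\eta\sum_{i\in I}p_i\psi(r_i)\le2\eta+\frac12\sum_{i\in I}p_i(r_i)_-^2,\tag{8}$$

where we used (3), (2) and $\eta\le1/6$. Each removal in line 5 replaces a term of at least $7/8$ by $1/16$, and so decreases $\Phi$.

Adding (7) and (8), the conditional expected change in one step is at most $2\eta-\frac1{144}\sum_ip_i\phi_i\bar\gamma_i$. There are at most $N$ steps, and $N\eta=k$. Therefore

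$$\mathbf E\,\Phi_{\rm final}+\frac1{144}\,\mathbf E\sum_t\sum_{i\in I}p_i\phi_i\bar\gamma_i\le\frac{\|w\|^2}{144}+3k.\tag{9}$$

This proves (b).

For (c), take $w=0$, so that $\mathbf E\,\Phi_{\rm final}\le3k$. Suppose that FIT returns $u$ and that $i$ is an error. If $i\notin I$, it contributes $1/16$ to $\Phi_{\rm final}$. If $i\in I$, then $\sigma_i\ge\lambda\ge2$ while $1+a_i\cdot u\le1$. Hence $r_i\le-1/2$, and $i$ contributes at least $1/4$. So more than $400k$ errors imply $\Phi_{\rm final}>25k$, and Markov's inequality gives (c). □

We can now count the steps. Below, $1/0=\infty$.

**Lemma 6** *Let $w$ be admissible, and for $S\subseteq\{1,\dots,m\}$ let*

$$W(S)=L\left(1+\sum_{i\in S}\min\Big(\frac Nk,\frac{4330}{\bar\gamma_i}\Big)\right).$$

*The expected number of steps that draw $j\in S\cup\{0\}$ is at most $N/10+W(S)$. If $N\ge10\,W(\{1,\dots,m\})$, then FIT succeeds with probability at least $1/2$.*

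**Proof:** Let $\mu=N/(4330k)$, and consider $i\in I$ at some step. If $\mu\phi_i\bar\gamma_i\ge1$, then $p_i\le\mu p_i\phi_i\bar\gamma_i$. Otherwise $\phi_i\le\min(1,1/(\mu\bar\gamma_i))$, and $p_i=p_0\phi_iN/k$ by (3). In both cases,

$$p_i\le\mu\,p_i\phi_i\bar\gamma_i+p_0\min\Big(\frac Nk,\frac{4330}{\bar\gamma_i}\Big).$$

Sum over $i\in S\cap I$, add $p_0$, sum over the steps, and take expectations. Parts (a) and (b) of Lemma 5 give the first claim.

Under the hypothesis of the second claim, the expected number of steps is at most $N/5$. So FIT gives up with probability at most $1/5$. By Lemma 5(c), it succeeds with probability at least $0.68$. □

We are ready for the main result.

**Theorem 7** *There is an algorithm that outputs a halfspace and learns* HALF *in the NMD model in time*

$$O\left(\frac{n^2}\epsilon\log^{5/2}\frac1\epsilon\right).$$

*For examples given as lists of at most $s$ nonzero coordinates, there is one that does so in time*

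$$O\left(\Big(s+\log\frac n\epsilon\Big)\frac n\epsilon\log^{5/2}\frac1\epsilon\right).$$

---

$m:=\lceil(c_1n/\epsilon)\ln(1/\epsilon)\rceil$; $k:=\epsilon m/800$; $q:=\lceil2\log_2(1/\epsilon)\rceil+c_2$;

draw $m$ examples and form the signed examples $b_1,\dots,b_m$;

for $N=m,2m,4m,\dots,2^qm$:

- run FIT twice, independently, on $b_1,\dots,b_m$, $k$, $N$;
- if a run succeeds, with vector $u$, output $H_u$ and halt;

output an arbitrary halfspace.

**Figure 2:** Algorithm A from Theorem 7

---

**Proof:** Consider Algorithm A in Figure 2. Choose $c_1$ so that $k\ge n$ and Lemma 1 applies with $\delta=\epsilon/2$. The integer constant $c_2$ is chosen below. Note that $k=\Theta(n\log(1/\epsilon))$ and $L=O(\log(1/\epsilon))$.

Fix any $x_1,\dots,x_m$, and let $w$ be the unit normal of the target. The vector $\sqrt k\,w$ is admissible, with $\bar\gamma_i=\min(1,\sqrt k\,|w\cdot x_i|)$. Put $Q=2^qm/k$ and

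$$N^\circ=10L\left(1+4330\sum_{i=1}^m\min(Q,1/\bar\gamma_i)\right).$$

This is a function of $w$, and $N^\circ\ge m$. Every budget $N$ on the algorithm's list has $N/k\le Q$. So by Lemma 6, if $N\ge N^\circ$, both runs with budget $N$ fail with probability at most $1/4$, conditionally on $w$.

By Lemma 2, $\Pr(1/\bar\gamma_i>y)\le\sqrt{n/k}\,/y$ for $y\ge1$. Integrating gives

$$\mathbf E\min(Q,1/\bar\gamma_i)\le1+\sqrt{n/k}\,\ln Q,$$

and hence

$$\mathbf EN^\circ=O\left(Lm\big(1+\sqrt{n/k}\,\ln Q\big)\right).\tag{10}$$

We first prove correctness. Given $w$, let $\ell$ be the number of budgets on the list that are at least $N^\circ$. Then $2^{q-\ell}m<N^\circ$, so all runs fail with probability at most $4^{-\ell}\le N^\circ/(2^qm)$. Average over $w$, using (10) and $Q=800\cdot2^q/\epsilon$. The probability that all runs fail is

$$O\left(2^{-c_2}\,\epsilon^2\,\big(c_2+\log(1/\epsilon)\big)^2\right),$$

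which is at most $\epsilon/2$ for a large enough constant $c_2$.

This holds for every sample, and hence for a random one. A successful run misclassifies at most $400k=\epsilon m/2$ examples. By Lemma 1, the output has error at most $\epsilon$ with probability at least $1-\epsilon$.

We now bound the time. Given $w$, the budgets below $N^\circ$ sum to at most $2N^\circ$. Number the remaining budgets $0,1,2,\dots$ in increasing order. Budget number $l$ is at most $2^{l+1}N^\circ$, and it is reached with probability at most $4^{-l}$. The expected sum of the budgets used is therefore $O(N^\circ)$.

Since $\ln Q=O(\log(1/\epsilon))$ and $\sqrt{n/k}=O(\log^{-1/2}(1/\epsilon))$, (10) gives

$$\mathbf EN^\circ=O\left(m\log^{3/2}\frac1\epsilon\right)=O\left(\frac n\epsilon\log^{5/2}\frac1\epsilon\right).$$

Every budget satisfies $N\ge m\ge n$, so by Lemma 3 a run costs $O(N(s+\log m))$. This proves the second bound.

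If $\epsilon\ge2^{-n}$, then $\log(n/\epsilon)=O(n)$, and the first bound is the case $s=n$. If $\epsilon<2^{-n}$, use Long's algorithm, for which (1) is then $O((n^2/\epsilon)\log^2(1/\epsilon))$. □

## 4 Worst-case time

Algorithm A is slow when the sum of the inverse margins is unusually large. We show that, with high probability, all of the excess is due to one subspace of small dimension. We then use unsuccessful runs of FIT to find and shrink directions close to that subspace.

**Lemma 8** *Let $x_1,\dots,x_m$ be unit vectors, let $w$ be a standard Gaussian vector, let $d\ge1$ be an integer, and put $K=8m\ln(2m)$. With probability at least $1-2^{-d}$, there is a subspace $V$ of dimension less than $d$ such that*

$$\sum_{i=1}^m\frac{\mathrm{dist}(x_i,V)}{|w\cdot x_i|}\le K.\tag{11}$$

**Proof:** Almost surely no denominator is zero. Let $f(x,V)=\min(K,\mathrm{dist}(x,V)/|w\cdot x|)$, and let

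$$Y=\sum_{i_1,\dots,i_d=1}^m\ \prod_{l=1}^df\big(x_{i_l},\mathrm{span}(x_{i_1},\dots,x_{i_{l-1}})\big).$$

Fix a tuple and an $l$. Let $U$ be the span in the $l$th factor, and condition on the projection of $w$ onto $U$. This determines the earlier factors. If $x_{i_l}\in U$, the $l$th factor is zero. Otherwise $w\cdot x_{i_l}$ is conditionally Gaussian with standard deviation $\mathrm{dist}(x_{i_l},U)$. By Lemma 2, the factor then exceeds $y$ with conditional probability at most $1/y$. In both cases its conditional mean is at most $1+\ln K$.

Using $\ln\ln(2m)\le\ln(2m)-1$, we have $1+\ln K\le\ln4+2\ln(2m)\le4\ln(2m)$. Thus

$$\mathbf EY\le\big(m(1+\ln K)\big)^d\le(K/2)^d.$$

If (11) fails for every $V$ of dimension less than $d$, then $\sum_if(x_i,V)\ge K$ for every such $V$. Summing over $i_d$, then $i_{d-1}$, and so on gives $Y\ge K^d$. Markov's inequality completes the proof. □

Fix unit vectors $b_1,\dots,b_m$, a vector $w$, and a subspace $V$. For an invertible matrix $M$ and any vector $e$, write

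$$a_i=\frac{Mb_i}{\|Mb_i\|},\qquad e_M=(M^{\mathsf T})^{-1}e,\qquad\text{so that}\quad a_i\cdot e_M=\frac{b_i\cdot e}{\|Mb_i\|}.$$

A *shrink along $j$* replaces $M$ by $(\mathrm{Id}-\frac12a_ja_j^{\mathsf T})M$. Call it *safe* if $a_j\cdot w_M\le1$, and *useful* if $\mathrm{dist}(a_j,MV)\le1/2$. Both conditions refer to the values before the shrink.

**Lemma 9** *Suppose that $b_i\cdot w\ge\rho$ for all $i$, where $0<\rho\le1$, and that $\dim V\le d$. Let $M$ be obtained from the identity by at most $J\ge1$ shrinks, all of them safe. Then:*

*(a) $\|w_M\|^2\le\|w\|^2+3J$.*

*(b) At most $d\log_{3/2}(2\sqrt J/\rho)$ of the shrinks were useful.*

*(c) If $\mathrm{dist}(a_i,MV)>1/2$, then $1/(a_i\cdot w_M)\le2\,\mathrm{dist}(b_i,V)/(b_i\cdot w)$.*

**Proof:** A shrink along $j$ multiplies $e_M$ by $\mathrm{Id}+a_ja_j^{\mathsf T}$, which increases $\|e_M\|^2$ by $3(a_j\cdot e_M)^2$. Taking $e=w$ gives (a).

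If $\|e\|=\rho$, then $|b_j\cdot e|\le b_j\cdot w$, so $|a_j\cdot e_M|\le1$ at each safe shrink. At the end, $\|e_M\|^2\le\rho^2+3J\le4J$. Thus every singular value of $M$ is at least $\rho/(2\sqrt J)$. It follows that $M$ multiplies $(\dim V)$-dimensional volumes in $V$ by at least $(\rho/(2\sqrt J))^d$.

Let $P$ be the orthogonal projection onto $MV$ just before a shrink along $j$. Since $(\mathrm{Id}-\frac12a_ja_j^{\mathsf T})^2=\mathrm{Id}-\frac34a_ja_j^{\mathsf T}$, that shrink multiplies volumes in $MV$ by

$$\sqrt{1-\tfrac34\|Pa_j\|^2}.$$

This is at most 1. For a useful shrink, $\|Pa_j\|^2\ge3/4$, so it is at most $\sqrt7/4<2/3$. This proves (b).

Finally, $M$ has operator norm at most 1. Under the hypothesis of (c),

$$\|Mb_i\|<2\,\mathrm{dist}(Mb_i,MV)\le2\,\mathrm{dist}(b_i,V).$$

Dividing by $b_i\cdot w$ gives (c). □

**Theorem 10** *Let $\Lambda=\ln(n/(\epsilon\delta))$. There is an algorithm that, on every execution, outputs a halfspace $\hat H$ within*

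$$O\left(\frac{(n+\Lambda)^2\Lambda^7}\epsilon\right)$$

*time. For every $D$, it achieves $D(\hat H\Delta H)\le\epsilon$ with probability at least $1-\delta$ over $H\sim\mathcal P_n$, the sample, and its own random choices.*

---

$J:=\lceil c_4\Lambda^2\rceil$; $m:=\lceil c_3(n\Lambda+J)/\epsilon\rceil$; $k:=\epsilon m/800$;

$L:=\log_2(4m/k)$; $N:=\lceil c_5mLJ\rceil$; $\theta:=k/(10mL)$;

draw $m$ examples and form the signed examples $b_1,\dots,b_m$;

make $\lceil\log_2(4/\delta)\rceil$ *attempts*, each of which sets $M:=\mathrm{Id}$ and performs the following *round* $J$ times:

1. run FIT on $a_i=Mb_i/\|Mb_i\|$ $(i\le m)$, $k$, $N$;
2. if it succeeds, with vector $u$, output $H_{M^{\mathsf T}u}$ and halt;
3. choose $t$ uniformly from $\{1,\dots,N\}$;
4. if step $t$ of the run was executed and drew some $j\ne0$ that had $\phi_j\ge\theta$ when drawn, shrink along $j$;

output an arbitrary halfspace.

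**Figure 3:** Algorithm B from Theorem 10

---

**Proof:** Consider Algorithm B in Figure 3. Put

$$d=\lceil\log_2(8/\delta)\rceil,\qquad\rho=\frac\delta{8m},\qquad J_0=d\log_{3/2}\frac{2\sqrt J}\rho,\qquad K=8m\ln(2m).$$

We choose the constants in order. First take $c_3$ so large that, whatever the value of $J$, Lemma 1 applies with failure probability $\delta/4$ and

$$k\ge2n+4\ln(8/\delta)+3J.$$

Since $J_0=O(\Lambda(\Lambda+\ln c_4))$, we can next take $c_4\ge1$ so that $J\ge8(J_0+1)$. Since $K=O(m\Lambda)$, we can then take $c_5$ so that

$$L\big(1+4330(m+2K)\big)\le\frac N{20},\qquad 4330\,mL\le\frac N{4J}.\tag{12}$$

Fix the points $x_i$, and let the normal $w$ of the target be a standard Gaussian vector. Each of the following fails with probability at most $\delta/8$.

- $\|w\|^2\le2n+4\ln(8/\delta)$. This follows from Markov's inequality and $\mathbf Ee^{\|w\|^2/4}=2^{n/2}$.
- $b_i\cdot w\ge\rho$ for all $i$. This follows from Lemma 2 and a union bound.
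- Some $V$ of dimension less than $d$ satisfies (11). This is Lemma 8.

Fix $w$ and $V$ for which all three hold. We claim that an attempt halts with probability at least $1/2$.

Call an executed round *clean* if all earlier shrinks in its attempt were safe. Call it *productive* if FIT succeeds in it or it makes a useful shrink. Condition on the history before a clean round. We may regard $t$ as drawn in every round, independently of the run.

By Lemma 9(a), $w_M$ is admissible. Let $S=\{i:\mathrm{dist}(a_i,MV)>1/2\}$. By Lemma 9(c) and (11), the values $\bar\gamma_i$ for $w_M$ satisfy $\sum_{i\in S}1/\bar\gamma_i\le m+2K$. Consider three events.

- FIT returns a vector with more than $400k$ errors. By Lemma 5(c), this has probability at most $0.12$.
- Step $t$ is executed and draws $j\in S\cup\{0\}$. By Lemma 6 and (12), this has probability at most $0.15$.
- Step $t$ is executed and draws $j\ne0$ with $\phi_j<\theta$. By (3) and Lemma 5(a), the expected number of such steps is at most $Lm\theta N/k=N/10$. So this has probability at most $0.1$.

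Suppose none of them occurs. If FIT returns, it succeeds. If it gives up, then step $t$ was executed, and the round makes a useful shrink. Thus a clean round is productive with conditional probability at least $1/2$.

An unsafe shrink requires step $t$ to draw a $j$ with $\phi_j\ge\theta$ and $\bar\gamma_j=1$. By Lemma 5(b), the expected number of such steps is at most $433k/\theta=4330\,mL$. By (12), a clean round makes an unsafe shrink with conditional probability at most $1/(4J)$.

Let $X$ be the number of clean rounds in the attempt. These form an initial segment of its rounds. Applying Lemma 9(b) at the start of the last one shows that at most $J_0+1$ of them are productive. Hence $\mathbf EX\le2(J_0+1)\le J/4$, and $\Pr(X=J)\le1/4$.

If the attempt does not halt, then either $X=J$ or some clean round made an unsafe shrink. The latter also has probability at most $1/4$. This proves the claim.

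Given the sample and $w$, the attempts are independent, so all of them fail with probability at most $\delta/4$. Since $b_i\cdot M^{\mathsf T}u=\|Mb_i\|\,(a_i\cdot u)$, a successful run yields a halfspace that misclassifies at most $\epsilon m/2$ examples. Including the failure probability from Lemma 1, the total is at most $3\delta/8+\delta/4+\delta/4<\delta$.

To bound the time, store $M$ as a list of its factors and keep the $a_i$ explicitly. A shrink then costs $O(mn)$, and computing $M^{\mathsf T}u$ costs $O(Jn)$. By Lemma 3, a round costs $O(N(n+\Lambda))$, where $N=O(\Lambda^4(n+\Lambda)/\epsilon)$. There are $O(\Lambda^3)$ rounds in all, and multiplying gives the stated bound. □
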